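# Large coordinates in LP extreme points for survivable network design in hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cut relaxation for covering an integer weakly supermodular function by a hypergraph. Let $\beta$ be the sum of $|e|-2$ over the fractional hyperedges of a nonzero extreme point $x$, and let $\kappa=\lfloor(3+\sqrt{4\beta+1})/2\rfloor$. We show that some hyperedge has $x_e\ge 1/\kappa$, and that some hyperedge has $x_e\ge\min\{1,q/\kappa\}$ when all requirements are multiples of a positive integer $q$. For graphs this gives the $\frac12$-edge and 1-edge theorems. Neither bound can be raised for any $\beta$, even if hyperedges have at most three vertices. In particular, Chekuri and Rukkanchanunt's question of whether rank $d$ guarantees a coordinate of at least $1/d$ has a negative answer for every $d\ge3$. For fixed $d\geq 3$ and $m$ hyperedges, the best guarantee is $(1+o(1))/\sqrt{(d-2)m}$.

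*Keywords:* Linear programming relaxations; Extreme points; Survivable network design; Hypergraphs

## 1. Introduction

We study the Survivable Network Design Problem (SNDP) in hypergraphs, introduced by Zhao, Nagamochi and Ibaraki [9]. An instance consists of a hypergraph $H=(V,E)$ with hyperedge costs, a set $U\subseteq V$ of at least two *terminals*, and nonnegative integer requirements $r_{uv}$ for pairs of terminals. The task is to choose a cheapest set of hyperedges such that every cut separating terminals $u$ and $v$ is crossed by at least $r_{uv}$ of them. Vertices outside $U$ are *Steiner vertices*. When all requirements equal 1, this is the hypergraph Steiner tree problem. The *rank* of $H$ is the largest size of a hyperedge.

For graphs, every nonzero extreme point of the cut relaxation has an edge of value at least $\frac12$. We determine what replaces $\frac12$ in hypergraphs. The *excess* of a point $x\in[0,1]^E$ is

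$$\beta(x)=\sum_{e:\ 0<x_e<1}(|e|-2).$$

For an integer $\beta\ge 0$, let $\kappa(\beta)$ be the least integer $k\geq 2$ with $k(k-1)>\beta$. Equivalently,

$$\kappa(\beta)=\left\lfloor \frac{3+\sqrt{4\beta+1}}{2}\right\rfloor\le 2+\sqrt\beta .$$

Thus $\kappa=2$ for $\beta\le1$, $\kappa=3$ for $2\le\beta\le5$, and so on. We prove the following results about the cut relaxation $(\mathsf{LP}_{\rm hyp})$, which is defined in Section 2.

**Theorem 1.1.** *Every nonzero extreme point $x$ of $(\mathsf{LP}_{\rm hyp})$ has a hyperedge $e$ with*

$$x_e\ \ge\ \frac{1}{\min\{\kappa(\beta(x)),\ |U|-1\}}.$$

**Theorem 1.2.** *Let $d\ge3$ and $K\ge2$ be integers. There is a hypergraph Steiner tree instance of rank at most $d$, with $K+1$ terminals, for which the vector with all coordinates equal to $1/K$ is an extreme point of $(\mathsf{LP}_{\rm hyp})$ of excess $(K-1)(K-2)$.*

Given $\beta\ge0$ and $p\ge3$, take $K=\min\{\kappa(\beta),p-1\}$ in Theorem 1.2. The resulting point has excess at most $\beta$, and the instance has at most $p$ terminals. So Theorem 1.1 gives the exact threshold for every such pair of bounds. In terms of the size of the hypergraph, the threshold is as follows.

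**Theorem 1.3.** *If $H$ has rank at most $d$ and at most $m$ hyperedges, then every nonzero extreme point of $(\mathsf{LP}_{\rm hyp})$ has a coordinate of at least $1/(2+\sqrt{(d-2)m})$. For each fixed $d\ge3$ and $m\to\infty$, there are such instances with an extreme point whose coordinates all equal $(1+o(1))/\sqrt{(d-2)m}$.*

The $\frac12$-edge theorem for graphs is due to Jain [6]. Boyd and Pulleyblank [2] showed that extreme points of the subtour relaxation of the traveling salesman problem have 1-edges, in fact at least three. Nagarajan, Ravi and Singh [7, Theorem 2.1] derived the existence of a $\frac12$-edge and of a 1-edge from one statement about weakly supermodular functions on graphs. Theorem 2.1 below extends both parts of that statement to all hypergraphs with the best possible constants, and extends its second part from even requirements to multiples of any positive integer.

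Chekuri and Rukkanchanunt [3] observed that the graph theorem still applies once all larger hyperedges have been bought. They asked whether, in a hypergraph of rank $d$, every extreme point for a nontrivial weakly supermodular function has a coordinate of at least $1/d$ (Problem 1 in the arXiv version of [3]). We know of no earlier answer. Theorem 1.2 shows that for $d\geq 3$ no positive function of $d$ alone is a valid bound. A $d$-approximation algorithm for the hypergraph SNDP is nevertheless known, through a reduction [8] to element connectivity [5]. Our results concern extreme points and do not improve that ratio. A threshold of order $1/\sqrt m$ was found earlier by Cheriyan and Vempala [4] for a different relaxation, that of covering set-pairs by directed edges.

The lower bound combines two arguments about the tree of tight sets. The first shows that small coordinates force this tree to have many leaves. It adapts the induction of [3], with a new invariant that is weighted by the number of leaves. The second converts leaves into excess by distributing fractional tokens. This technique comes from Bansal et al. [1] and from [7], and our rules extend those of [7] from paths to subtrees.

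**Notation.** Hyperedges have at least two vertices, and parallel hyperedges are allowed. For $S\subseteq V$, $\delta(S)$ is the set of hyperedges that meet both $S$ and $V\setminus S$; we say that they *cross* $S$. We write $x(A)=\sum_{e\in A}x_e$, and $\chi(A)$ for the incidence vector of $A$. The symbol $[\,\cdot\,]$ equals 1 if the enclosed condition holds and 0 otherwise.

## 2. The hypergraph SNDP

A function $f:2^V\to\mathbb Z$ with $f(\emptyset)=f(V)=0$ is *weakly supermodular* if, for all $S,R\subseteq V$, the inequality

$$f(S)+f(R)\le f(S')+f(R') \tag{1}$$

holds for $(S',R')=(S\cap R,S\cup R)$ or for $(S',R')=(S\setminus R,R\setminus S)$. Given such a function and a set $W\subseteq V$, we consider the hypergraph version of the linear program of [7]:

$$
\begin{array}{lll}
(\mathsf{LP})\quad \text{minimize} & \sum_{e\in E}c_ex_e\\[2pt]
\phantom{(\mathsf{LP})\quad}\text{subject to} & x(\delta(S))\ge f(S) & \forall\, S\subseteq V\\
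& x(\delta(\{v\}))=f(\{v\}) & \forall\, v\in W\\
& 0\le x_e\le 1 & \forall\, e\in E.
\end{array}
$$

The relaxation $(\mathsf{LP}_{\rm hyp})$ is the case in which $W=\emptyset$ and $f(S)$ is the largest requirement of a terminal pair separated by $S$, or 0 if there is no such pair. This function is weakly supermodular [6].

Let $p(f)$ be the largest number of pairwise disjoint sets $S$ with $\max\{f(S),f(V\setminus S)\}>0$. In $(\mathsf{LP}_{\rm hyp})$ each such set contains a terminal, so $p(f)\le|U|$. A nonzero integral point has a coordinate equal to 1. Hence the next theorem implies Theorem 1.1.

**Theorem 2.1.** *Let $f$ be weakly supermodular, let $x$ be a non-integral extreme point of $(\mathsf{LP})$, and put $K=\min\{\kappa(\beta(x)),\,p(f)-1\}$.*

A. *Some hyperedge $e$ satisfies $1/K\le x_e<1$.*

B. *If all values of $f$ are multiples of a positive integer $q$, then some hyperedge $e$ satisfies $x_e\ge\min\{1,q/K\}$.*

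For graphs $\beta(x)=0$ and so $K\le2$. Part A, and part B with $q=2$, then give the two parts of [7, Theorem 2.1]. The same two conclusions hold if one fractional hyperedge has size three and the others have size two.

Fix $x$ as in the theorem and let $F=\{e:0<x_e<1\}$. A set $S$ is *tight* if $x(\delta(S))=f(S)$. Two sets *overlap* if they are neither disjoint nor nested, and a family is *laminar* if no two members overlap. The first lemma is Jain's uncrossing lemma. We include the proof to confirm that it applies to hypergraphs.

**Lemma 2.2** (after [6]). *There is a laminar family $\mathcal L$ of tight sets such that the vectors $a_S=\chi(\delta(S)\cap F)$, $S\in\mathcal L$, form a basis of $\mathbb R^F$.*

**Proof.** As $x$ is extreme, the vectors $a_S$ of all tight sets span $\mathbb R^F$. Let $S,R$ be tight and choose $(S',R')$ satisfying (1). For each hyperedge $e$, the function $X\mapsto[e\in\delta(X)]$ is symmetric and submodular, so

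$$[e\in\delta(S')]+[e\in\delta(R')]\le[e\in\delta(S)]+[e\in\delta(R)].$$

Multiply by $x_e$, sum over $e$, and compare with (1). It follows that $S'$ and $R'$ are tight and that equality holds whenever $x_e>0$. In particular $a_S+a_R=a_{S'}+a_{R'}$.

Let $\mathcal M$ be a maximal laminar family of tight sets. Suppose that some tight $S$ has $a_S$ outside the span of the vectors of $\mathcal M$, and choose such an $S$ overlapping as few members of $\mathcal M$ as possible. By maximality, $S$ overlaps some $R\in\mathcal M$.

A member of $\mathcal M$ that does not overlap $S$ either contains $S\cup R$ or lies within one of $S\cap R$, $S\setminus R$, $R\setminus S$ and $V\setminus(S\cup R)$. It therefore overlaps neither $S'$ nor $R'$. The set $R$ does not overlap them either. So $S'$ and $R'$ each overlap fewer members than $S$ does, and $a_{S'},a_{R'}$ lie in the span. Then so does $a_S$, a contradiction. A basis chosen from $\mathcal M$ gives $\mathcal L$. □

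The rest of the argument takes place on a tree. A *tree system* consists of a tree $T$ with $|F|\ge1$ edges, subtrees $T_e$ for $e\in F$, and weights $y_e>0$, with the following two properties.

1. The square incidence matrix of tree edges (rows) and subtrees (columns) is nonsingular.
2. The *load* of each tree edge, that is, the total weight of the subtrees containing it, is an integer.

By the first property, every subtree has an edge, every load is positive, and distinct tree edges lie in distinct collections of subtrees. Let $\ell$ be the number of leaves of $T$, let $\ell_e$ be the number of leaves of $T_e$, and put

$$b=\sum_{e\in F}(\ell_e-2).$$

Root $T$ at a leaf $r$, and let $s$ be the only child of $r$. For a node $v\ne r$, let $F_v$ be the set of $e$ such that $T_e$ contains the edge from $v$ to its parent. Its load $\lambda_v=y(F_v)$ is a positive integer. Put $F_r=\emptyset$ and $\lambda_r=0$. The *top* of $T_e$ is its node nearest to $r$, and $t_v$ denotes the number of subtrees with top $v$. Then

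$$\sum_v t_v=|F|,\qquad t_r=|F_s|,\qquad t_v=0\ \text{ for every leaf } v\ne r .$$

If all weights are less than $1/k$ for a positive integer $k$, then $\lambda_s<|F_s|/k$, and hence

$$t_r\ge k\lambda_s+1. \tag{2}$$

**Lemma 2.3.** *Let $k\ge1$ be an integer. If all weights of a tree system are less than $1/k$, then $\ell\ge k+2$.*

**Proof.** Suppose that $\ell\le k+1$. For $v\ne r$, let $D(v)$ consist of $v$ and its descendants, and let $L(v)$ be the number of leaves of $T$ in $D(v)$. Since $r$ is a leaf, $L(v)\le k$. We show by induction from the leaves that

$$\gamma(v):=\sum_{u\in D(v)}(1-t_u)\ \le\ L(v)\,\lambda_v. \tag{3}$$

If $v$ is a leaf, then $\gamma(v)=L(v)=1$ and $\lambda_v\geq 1$. Otherwise, summing over the children $w$ of $v$, we have $\sum_wL(w)=L(v)$ and

$$\gamma(v)\le 1-t_v+\sum_w L(w)\lambda_w .$$

Each $e\in F_w$ either belongs to $F_v$ or has top $v$. There are two cases.

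- *Case $t_v=0$.* Then $F_w\subseteq F_v$, and the inclusion is strict by nonsingularity. Weights are positive and loads are integers, so $\lambda_w\le\lambda_v-1$. Hence $\gamma(v)\le1+L(v)(\lambda_v-1)\le L(v)\lambda_v$.
- *Case $t_v\ge1$.* Then $\lambda_w<\lambda_v+t_v/k$, so the integer $k(\lambda_w-\lambda_v)$ is at most $t_v-1$. Using $L(v)\le k$, we get
$$\gamma(v)\le 1-t_v+L(v)\lambda_v+\frac{L(v)}{k}(t_v-1)\le L(v)\lambda_v .$$

This proves (3). The set $D(s)$ consists of all $|F|$ nodes other than $r$, so $\gamma(s)=|F|-(|F|-t_r)=t_r$. Now (3) gives $t_r\le k\lambda_s$, contrary to (2). □

**Lemma 2.4.** *Let $k\ge2$ be an integer. If all weights of a tree system are less than $1/k$, then $b\ge k(k-1)$.*

**Proof.** Each subtree $T_e$ gives tokens to its nodes. For a node $v$ of degree $j$ in $T_e$, the amount is as follows.

1. (*Rule* 1) If $v$ is not the top and $j=1$, it gets $ky_e$ tokens.
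2. (*Rule* 2) If $v$ is not the top and $j\ge3$, it gets $(j-2)(1-ky_e)$ tokens.
3. (*Rule* 3) If $v$ is the top, it gets $\max\{j,2\}-jky_e$ tokens.

Other nodes get nothing from $T_e$. Whenever a rule applies, the amount is positive, because $0<ky_e<1$.

We first compute the total $\tau_v$ received by a node $v$. Let $j_{v,e}$ be the degree of $v$ in $T_e$, taken to be 0 if $v\notin T_e$, and put

$$g_{v,e}=\sum_{w\text{ child of }v}[e\in F_w]-[e\in F_v].$$

This equals $j_{v,e}$ if $v$ is the top of $T_e$, equals $j_{v,e}-2$ if $v$ is another node of $T_e$, and equals 0 otherwise. In every case, the amount that $T_e$ gives to $v$ is

$$2\,[v\text{ is the top of }T_e]+\max\{j_{v,e}-2,0\}-k\,g_{v,e}\,y_e .$$

Summing over $e$ gives

$$\tau_v=2t_v+b_v-kz_v, \tag{4}$$

where

$$b_v=\sum_e\max\{j_{v,e}-2,0\},\qquad z_v=\sum_{w\text{ child of }v}\lambda_w-\lambda_v .$$

So $\tau_v$ is an integer. We have $\sum_vz_v=0$ by telescoping. We also have $\sum_vb_v=b$, since the degrees in $T_e$ satisfy $\sum_v\max\{j_{v,e}-2,0\}=\ell_e-2$. Therefore

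$$\sum_v\tau_v=2|F|+b. \tag{5}$$

For $v\ne r$, the vector $(g_{v,e})_{e\in F}$ is a nontrivial combination of rows of the incidence matrix, so some $g_{v,e}$ is nonzero. One of the rules applies to this pair, and thus $\tau_v\ge1$. Nodes of degree at most two in $T$ have $b_v=0$, and they receive more.

- *A leaf $v\ne r$.* By (4), $\tau_v=k\lambda_v\ge k$.
- *The root.* By (4) and (2), $\tau_r=2t_r-k\lambda_s\ge k\lambda_s+2\ge k+2$.
- *A node $v$ of degree two.* If $v$ is the top of some $T_e$, then $j_{v,e}=1$, and Rule 3 gives it $2-ky_e>1$ tokens. Otherwise $\tau_v=-kz_v$ is a positive multiple of $k$. In both cases $\tau_v\ge2$.

Let $h$ be the number of nodes with $\tau_v=1$. They all have degree at least three in $T$, so $h\le\ell-2$. As $T$ has $|F|+1$ nodes, (5) yields

$$2|F|+b\ \ge\ k\ell+2+2(|F|+1-\ell)-h,$$

that is,

$$b\ge(k-2)\ell+4-h. \tag{6}$$

If $k\ge3$, then (6), the bound $h\le\ell-2$ and Lemma 2.3 give

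$$b\ge(k-3)\ell+6\ge(k-3)(k+2)+6=k(k-1).$$

If $k=2$, then (4) shows that a node with $\tau_v=1$ has $b_v$ odd, so $h\le b$. Now (6) gives $b\ge4-b$, and hence $b\ge2=k(k-1)$. □

Apply Lemma 2.3 with $k=\ell-1$ and Lemma 2.4 with $k=\kappa(b)$. In each case the conclusion fails, so every tree system satisfies

$$\max_{e\in F}y_e\ \ge\ \frac1{\min\{\kappa(b),\ \ell-1\}}. \tag{7}$$

**Proof of Theorem 2.1 (A).** Take $\mathcal L$ from Lemma 2.2. It contains neither $\emptyset$ nor $V$, since their vectors are zero. Let $T$ be the tree on $\mathcal L\cup\{V\}$ that joins each $S\in\mathcal L$ to the smallest member properly containing it. We call this tree edge the edge of $S$. The tree has $|\mathcal L|=|F|$ edges.

Place each vertex of $H$ at the smallest member of $\mathcal L\cup\{V\}$ containing it. Deleting the edge of $S$ then separates the vertices of $S$ from those of $V\setminus S$. For $e\in F$, let $T_e$ be the smallest subtree containing the nodes at which vertices of $e$ are placed. This subtree contains the edge of $S$ exactly when $e\in\delta(S)$. So the incidence matrix has rows $a_S$ and is nonsingular.

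With weights $y_e=x_e$, the load of the edge of $S$ is the integer

$$f(S)-|\{e\in\delta(S):x_e=1\}|.$$

We thus have a tree system.

Every leaf of $T_e$ holds a vertex of $e$. Hence $\ell_e\le|e|$ and $b\le\beta(x)$. The vertices placed at a leaf of $T$ form a set $S$ or $V\setminus S$ with $S\in\mathcal L$, and $f(S)=x(\delta(S))>0$ because $a_S\ne0$. Different leaves give disjoint sets, so $\ell\le p(f)$. As $\kappa$ is nondecreasing, (7) gives some $e\in F$ with $x_e\ge1/K$. □

**Proof of Theorem 2.1 (B).** We may assume that no coordinate of $x$ equals 1. Use the same tree and subtrees, with weights $y_e=x_e/q$. The load of the edge of $S$ is now the integer $f(S)/q$. By (7), some $e$ has $x_e/q\ge1/K$. □

## 3. The hypergraph Steiner tree problem

In this section we show that the bounds of Section 2 are attained. The following theorem contains Theorem 1.2 as the case $q=1$. For general $q$ it shows that Theorem 2.1 (B) cannot be improved; when $q\ge K$, that bound is already 1.

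**Theorem 3.1.** *Let $d\ge3$ and $K>q\ge1$ be integers. There is a hypergraph of rank at most $d$ with $K+1$ terminals such that, with requirement $q$ between every two terminals:*

1. *the vector $x$ with all coordinates equal to $q/K$ is an extreme point of $(\mathsf{LP}_{\rm hyp})$;*
2. *$\beta(x)=(K-1)(K-2)$; and*
3. *there are at most $2K-1+(K-1)(K-2)/(d-2)$ hyperedges.*

We first build an example with large hyperedges and then split them at Steiner vertices. Let $H_K$ have vertex set $U=\{0,1,\dots,K\}$ and the following $2K-1$ hyperedges:

$$
\begin{aligned}
P_1&=\{0,1\},\\
P_i&=\{0,1,\dots,i\}\setminus\{i-1\} &&(2\le i\le K),\\
Q_i&=\{i,i+1,\dots,K\} &&(1\le i\le K-1).
\end{aligned}
$$

Their sizes satisfy

$$\sum_e(|e|-2)=\sum_{i=2}^K(i-2)+\sum_{i=1}^{K-1}(K-i-1)=(K-1)(K-2). \tag{8}$$

Put $U_j=\{0,\dots,j\}$. Let $\mathcal C$ consist of the sets $U_j$ for $0\le j\le K-1$ and the singletons $\{j\}$ for $1\le j\le K-1$.

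**Lemma 3.2.** *In $H_K$, every nonempty proper subset of $U$ is crossed by at least $K$ hyperedges, and every member of $\mathcal C$ by exactly $K$. The only solution of the equations $z(\delta(X))=q$, $X\in\mathcal C$, is $z\equiv q/K$.*

**Proof.** For $0\le j\le K-1$ we have $\delta(U_j)=\{P_i:i>j\}\cup\{Q_i:i\le j\}$, which has $K$ members. For $1\le j\le K-1$,

$$\delta(U_{j-1})=\big(\delta(U_j)\setminus\{Q_j\}\big)\cup\{P_j\},\qquad 
\delta(\{j\})=\big(\delta(U_j)\setminus\{P_{j+1}\}\big)\cup\{P_j\}.$$

So all members of $\mathcal C$ are crossed exactly $K$ times. The equations force $z(P_j)=z(Q_j)=z(P_{j+1})$ for $1\le j\le K-1$. Thus $z$ is constant, and its value is $q/K$.

Now let $X$ be a nonempty proper subset of $U$. We may assume that neither $X$ nor its complement is one of $\{1\},\dots,\{K-1\}$. Partition the hyperedges into the $K$ groups $\{P_i,Q_i\}$ for $i<K$, and $\{P_K\}$. The first group is a connected hypergraph on $U$. For $i\ge2$, the $i$-th group is a connected hypergraph on $U\setminus\{i-1\}$. Both $X$ and its complement meet each of these vertex sets, so each group has a member crossing $X$. □

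**Proof of Theorem 3.1.** List the vertices of each hyperedge $e$ of $H_K$ in increasing order, and call this list the *sequence* of $e$. If $|e|\le d$, then $e$ is kept and is its own single *piece*.

If $|e|>d$, insert new Steiner vertices into the sequence so that they divide the terminals into runs. The first run has $d-1$ terminals, the last has between 2 and $d-1$, and all others have $d-2$. Replace $e$ by one piece for each run, consisting of the run and the one or two Steiner vertices next to it. This produces $\lceil(|e|-2)/(d-2)\rceil$ pieces, each of size at most $d$. Every Steiner vertex lies in exactly two pieces, and each pair of consecutive entries of a sequence lies in exactly one piece of that sequence.

Let $H$ be the hypergraph of all pieces, with terminal set $U$. Each Steiner vertex adds one hyperedge and increases the total size by two. So the sum in (8) is unchanged, which proves statement 2. A hyperedge $e$ yields at most $1+(|e|-2)/(d-2)$ pieces, which together with (8) proves statement 3.

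We next check feasibility. Suppose that $S$ separates two terminals. If a hyperedge of $H_K$ crosses $S\cap U$, then one of its pieces crosses $S$, since its pieces form a connected hypergraph. By Lemma 3.2, at least $K$ pieces cross $S$. Hence $x(\delta(S))\ge q$.

It remains to show that $x$ is extreme. Let $z$ satisfy with equality every cut constraint that is tight at $x$. We prove that $z=x$.

Consider a set $S$ with $S\cap U=U_j$, where $0\le j\le K-1$, that meets every sequence in an initial segment. Each sequence begins and ends with a terminal. So $S$ is crossed by exactly one piece of each hyperedge of $H_K$ that crosses $U_j$, and by no other piece. By Lemma 3.2, $S$ is tight. One such set is

$$S_j=U_j\cup\{\sigma:\ \sigma\text{ is a Steiner vertex whose preceding terminal is at most }j\}.$$

Let $\sigma$ be a Steiner vertex, and let $j$ be the terminal immediately before it in its sequence. Then $j\le K-1$, and both $S_j$ and $S_j\setminus\{\sigma\}$ have the form just described. Their cuts differ only by exchanging the two pieces that contain $\sigma$, so $z$ is equal on these two pieces. Consequently $z$ takes a common value $\bar z_e$ on all pieces of a hyperedge $e$ of $H_K$.

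The constraint of $S_j$ now reads $\bar z(\delta(U_j))=q$ in $H_K$. A terminal $j$ lies in exactly one piece of each hyperedge containing it. Hence, for $1\le j\le K-1$, the singleton $\{j\}$ is tight in $H$, and its constraint reads $\bar z(\delta(\{j\}))=q$ in $H_K$. Lemma 3.2 gives $\bar z\equiv q/K$, so $z=x$. □

**Proof of Theorem 1.3.** We have $\beta(x)\le(d-2)m$, so the lower bound follows from Theorem 1.1 and $\kappa(\beta)\le2+\sqrt\beta$. For the examples, apply Theorem 3.1 with $q=1$ and the largest $K$ such that

$$2K-1+\frac{(K-1)(K-2)}{d-2}\le m.$$

For fixed $d\ge3$, this $K$ is $(1-o(1))\sqrt{(d-2)m}$. □

Any $K>d$ gives a negative answer to the question of [3]. For $d=3$ and $K=4$, the instance has terminals $0,\dots,4$, Steiner vertices $\sigma,\sigma'$, and hyperedges

$$\{0,1\},\ \{0,2\},\ \{3,4\},\ \{0,1,3\},\ \{2,3,4\},\ \{0,1,\sigma\},\ \{\sigma,2,4\},\ \{1,2,\sigma'\},\ \{\sigma',3,4\}.$$

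The vector with all coordinates $\frac14$ is an extreme point. This instance has six triples. No counterexample of rank three has fewer, by Theorem 2.1 and $\kappa(5)=3$.

Finally, Steiner vertices are needed to make the coordinates arbitrarily small at a fixed rank. Suppose that $H$ has rank at most $d$ and that $f(\{v\})\ge1$ for every vertex $v$. If an extreme point of $(\mathsf{LP})$ had all coordinates below $1/(2d-1)$, then every vertex would lie in at least $2d$ fractional hyperedges, giving $|F|\ge2|V|$. This contradicts Lemma 2.2, because a laminar family has at most $2|V|-1$ nonempty members. So in this case some coordinate is at least $1/(2d-1)$. We have not determined whether this last bound is tight for $d\ge3$.

## References

[1] N. Bansal, R. Khandekar, V. Nagarajan, Additive guarantees for degree-bounded directed network design, SIAM J. Comput. 39 (4) (2009) 1413–1431.

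[2] S.C. Boyd, W.R. Pulleyblank, Optimizing over the subtour polytope of the travelling salesman problem, Math. Program. 49 (1990) 163–187.

[3] C. Chekuri, T. Rukkanchanunt, A note on iterated rounding for the survivable network design problem, in: Proceedings of SOSA 2018, OASIcs, vol. 61, pp. 2:1–2:10. Earlier version: A note on the Survivable Network Design Problem, arXiv:1608.02515.

[4] J. Cheriyan, S. Vempala, Edge covers of setpairs and the iterative rounding method, in: Proceedings of IPCO, 2001.

[5] L. Fleischer, K. Jain, D.P. Williamson, Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems, J. Comput. System Sci. 72 (5) (2006) 838–867.

[6] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, Combinatorica 21 (1) (2001) 39–60.

[7] V. Nagarajan, R. Ravi, M. Singh, Simpler analysis of LP extreme points for traveling salesman and survivable network design problems, Oper. Res. Lett. 38 (2010) 156–160.

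[8] L. Zhao, H. Nagamochi, T. Ibaraki, A note on approximating the survivable network design problem in hypergraphs, IEICE Trans. Inf. Syst. 85 (2) (2002) 322–326.

[9] L. Zhao, H. Nagamochi, T. Ibaraki, A primal-dual approximation algorithm for the survivable network design problem in hypergraphs, Discrete Appl. Math. 126 (2003) 275–289.
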